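\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{pf}{\par\noindent{\bf Proof: }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\newcommand{\cW}{\mathsf{W}}
\newcommand{\cX}{\mathsf{X}}
\newcommand{\tW}{\tilde{W}}
\newcommand{\bnu}{\bar{\nu}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Ao}{(A$^{\circ}$)}

\title{A Correction and a Short Proof of the Ergodicity Criterion for Posterior Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mesa, Ma, Gorantla and Coleman state that three properties of a posterior matching scheme are equivalent in any dimension: reliability, ergodicity of the encoder state, and achievability of every rate below capacity with open convex decoded sets. In this generality the statement is false. We exhibit ergodic schemes that are unreliable, one of them made of Brenier maps, and a reliable Knothe--Rosenblatt scheme that cannot approach capacity with convex sets. We give a short, self-contained proof of a corrected theorem for memoryless channels of finite capacity. For the original scheme on the unit interval, and for its coordinatewise version on a cube, the equivalence holds exactly as stated. For schemes that preserve a Borel total order, including Knothe--Rosenblatt schemes in any dimension, it holds once the decoded sets are only required to be open. For every scheme, reliability implies ergodicity and is equivalent to achieving every rate below capacity with open sets. No dither or regularity assumption is used.
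\end{abstract}

\begin{IEEEkeywords}
feedback communication, posterior matching, ergodicity, optimal transport, order-preserving maps
\end{IEEEkeywords}

\section{Introduction}

A transmitter holds a point $W$, uniformly distributed on a convex set $\cW\subset\mathbb{R}^d$, and describes it over a memoryless channel with noiseless feedback. In a posterior matching (PM) scheme it keeps a state $\tW_n$, starting from $\tW_1=W$. After each channel output it applies an invertible map that makes the state uniform again from the receiver's point of view. One asks whether the receiver's posterior collapses onto $W$, and how fast.

The main theorem of Mesa, Ma, Gorantla and Coleman \cite[Thm.~6.9]{MMGC} asserts that the following are equivalent for every PM scheme:
\begin{itemize}
\item[(R)] The scheme is reliable: the outputs determine $W$.
\item[(E)] The process $(\tW_n)_{n\ge1}$ is ergodic, in the sense that its tail is trivial.
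\item[(A)] The scheme achieves every rate below capacity, with open convex decoded sets.
\end{itemize}
This theorem cannot be proved at its stated strength, because both (E)$\Rightarrow$(R) and (R)$\Rightarrow$(A) have counterexamples. We therefore prove a corrected theorem, and show by example that its restrictions cannot be dropped.

\subsection{Previous and Related Work}

Shayevitz and Feder \cite{SF11} introduced PM on $(0,1)$, unifying the schemes of Horstein \cite{Hor} and of Schalkwijk and Kailath \cite{SK}. They proved that it achieves capacity under regularity and fixed-point conditions, and the pulled-back intervals used below are theirs. Their simpler proof \cite{SF16} borrows a shared dither from Li and El Gamal \cite{LE}. It compares the log-length of the decoded interval with a random walk, assumes strictly monotone kernels and a moment of order above two, and gives convergence in probability. The argument in \cite{MMGC} avoids the dither. It passes through filter stability, the Blackwell--Freedman theorem and an auxiliary measure. We keep its formulation and its idea of telescoping the rate into terms that approach the information density, but we use none of its results.

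Our other ingredients also have precedents. That order preservation and mixing force a random invariant measure to be a point mass is known from Chueshov and Scheutzow \cite{CS} and from Flandoli, Gess and Scheutzow \cite{FGS}. We obtain the version needed here from the classical formula for the variance of a midrank. Combining Lebesgue differentiation, a maximal inequality and Maker's truncation \cite{Maker} is a standard method for stationary measures; see Ledrappier \cite{Led}, Hochman and Solomyak \cite[Sec.~3.3]{HS}, and Malicet \cite[Sec.~3]{Mal}. A maximal inequality also appears in \cite{SF16}. Thresholding the information density goes back to Feinstein \cite{Fein}. Our first counterexample transplants to PM the parity example of van Handel \cite[Sec.~1.1]{vH}, a variant of one by Baxendale, Chigansky and Liptser \cite{BCL}.

\subsection{Main Contribution}

Write \Ao{} for condition (A) with the word ``convex'' deleted. For channels of finite capacity we prove the following (Theorem~\ref{thm:main}).
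\begin{itemize}
\item[(a)] For every PM scheme, (R)$\Leftrightarrow$\Ao{} and (R)$\Rightarrow$(E).
\item[(b)] If the scheme preserves a Borel total order, as Knothe--Rosenblatt schemes do in any dimension, then (R), (E) and \Ao{} are equivalent.
\item[(c)] If the scheme applies a distribution function to each coordinate of a cube separately, then (R), (E) and (A) are equivalent. This covers the original scheme on $(0,1)$ over any such channel.
\end{itemize}
Two observations carry the proof. The posterior rank of the message is a shift-invariant random variable, which gives reliability. The one-step contraction of a posterior quantile toward the message is a difference quotient, which gives the rate.

Sections~\ref{sec:notation}--\ref{sec:pm} set up the problem. Section~\ref{sec:rel} treats reliability and Section~\ref{sec:rate} treats rates. Section~\ref{sec:ex} contains the counterexamples, which the proof does not use. Section~\ref{sec:disc} concludes.

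\section{Definitions and Notations}\label{sec:notation}

\begin{itemize}
\item Logarithms are natural, $a_{i:j}=(a_i,\dots,a_j)$, and $w[j]$ is the $j$th coordinate of $w$.
\item $S\#P$ is the image of the measure $P$ under the map $S$, and $|J|$ is the length of an interval $J$.
\item As in \cite{MMGC}, a stationary Markov chain $(V_n)_{n\ge1}$ is \emph{ergodic} if every event in its tail $\bigcap_n\sigma(V_{n:\infty})$ has probability $0$ or $1$.
\item Beyond basic measure theory, Sections~\ref{sec:pm}--\ref{sec:rate} use four textbook results: Kolmogorov's zero--one law, L\'evy's upward martingale theorem, Birkhoff's ergodic theorem, and Lebesgue's differentiation theorem on the line.
\end{itemize}

\section{The Message Point Problem}

Let $\cW\subset\mathbb{R}^d$ be open, bounded and convex. The message $W$ has the uniform law $\bnu$ on $\cW$. The input $X_n\in\cX\subset\mathbb{R}^d$ is a function of $(W,Y_{1:n-1})$. Given $(W,Y_{1:n-1})$, the output $Y_n$ has law $P_{Y|X}(\cdot|X_n)$ on a Euclidean space. Let $P_X^*$ achieve the capacity $C$, possibly under a cost constraint. We assume throughout that $C<\infty$. For $n\le\infty$, let $\psi_n$ be the conditional law of $W$ given $Y_{1:n}$.

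\begin{definition}[{\cite[Defs.~3.4, 3.5]{MMGC}}]
A scheme is \emph{reliable} if $W$ is almost surely (a.s.) a measurable function of $Y_{1:\infty}$, that is, if $\psi_\infty$ is a.s.\ a point mass. It \emph{achieves rate $R$} if it is reliable and, for each $\epsilon\in(0,1)$, there are open convex sets $A_n$ such that a.s.
\begin{equation}\label{eq:rate}
\liminf_{n\to\infty}\psi_n(A_n)\ge1-\epsilon,\qquad
\liminf_{n\to\infty}-\frac1n\log\bnu(A_n)\ge R.
\end{equation}
\end{definition}

Condition (A) asks this for every $R<C$, and \Ao{} asks the same with open sets that need not be convex. Both include (R) by definition. The sets we construct are functions of $Y_{1:n}$.

\section{Posterior Matching Schemes}\label{sec:pm}

Write $P_{W,Y}$ for the law of $(W,Y_1)$, with marginal $P_Y$ and conditional laws $P_{W|Y=y}$.

\begin{definition}\label{def:pm}
A \emph{PM scheme} consists of a Borel map $\phi$ with $\phi\#\bnu=P_X^*$ and maps $S_y,T_y:\cW\to\cW$, jointly Borel in $(y,w)$. It runs by
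\[
\tW_1=W,\qquad X_n=\phi(\tW_n),\qquad \tW_{n+1}=S_{Y_n}(\tW_n).
\]
We require that $S_y\#P_{W|Y=y}=\bnu$ for $P_Y$-almost every $y$, and that $T_{Y_1}(\tW_2)=\tW_1$ a.s.
\end{definition}

This contains \cite[Def.~4.11]{MMGC}, where $T_y=S_y^{-1}$. Put $T_{Y_{1:n}}=T_{Y_1}\circ\cdots\circ T_{Y_n}$. Since $I(W;Y_1)=C<\infty$, there is a density $f=dP_{W,Y}/d(\bnu\times P_Y)$. The information density $i=\log f(W,Y_1)$ satisfies $\PP(i<\log t)\le t$, so it is integrable, with mean $C$.

\begin{definition}
A PM scheme is \emph{ordered} if there is a total order $\prec$ on $\cW$, Borel as a subset of $\cW^2$, for which $P_Y$-almost every $T_y$ is strictly increasing. It is a \emph{product scheme} if $\cW=(0,1)^d$, each $P_{W|Y=y}$ is a product measure, $S_y$ applies the marginal distribution functions coordinatewise, and $T_y$ applies their quantile functions.
\end{definition}

A distribution function may take the values $0$ and $1$, but it does so at the current state with probability zero, and we ignore this. For $d=1$, the product scheme is the scheme of \cite{SF11}, and the definition puts no condition on the channel.

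The quantile function of an atomless law is strictly increasing, so product schemes are ordered, by the lexicographic order. The same holds for the Knothe--Rosenblatt schemes of \cite[Sec.~VII-C]{MMGC}, where $T_y(w)[j]$ depends only on $w[1],\dots,w[j]$ and is strictly increasing in $w[j]$.

We work on the path space of $(\tW_n,Y_n)_{n\ge1}$, with shift $\theta$.

\begin{lemma}\label{lem:basic}
Every PM scheme has the following properties.
\begin{enumerate}
\item The chain $(\tW_n,Y_n)_{n\ge1}$ is stationary, and $(\tW_k,Y_k)_{k>n}$ is independent of $Y_{1:n}$. Hence the outputs are i.i.d.\ and $\psi_n=T_{Y_{1:n}}\#\bnu$.
\item If (E) holds, every bounded $G$ with $G\circ\theta=G$ a.s.\ is a.s.\ constant.
\end{enumerate}
\end{lemma}
\begin{pf}
1) Suppose that $\tW_n$ is uniform and independent of $Y_{1:n-1}$, as it is for $n=1$. Then $(\tW_n,Y_n)$ has law $P_{W,Y}$ and is independent of $Y_{1:n-1}$. The condition on $S_y$ makes $\tW_{n+1}$ uniform and independent of $Y_n$, hence of $Y_{1:n}$. The later evolution depends on the past only through $\tW_{n+1}$. Finally, $W=T_{Y_{1:n}}(\tW_{n+1})$ a.s.

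2) Let $h(w)=\E[G\,|\,\tW_1=w]$. By invariance, the Markov property and L\'evy's theorem,
\[
h(\tW_n)=\E[G\,|\,\tW_{1:n},Y_{1:n-1}]\to G\quad\text{a.s.}
\]
Thus $G$ agrees a.s.\ with a tail variable of $(\tW_n)$.
\end{pf}

\section{Reliability}\label{sec:rel}

\begin{theorem}\label{thm:rel}
Every reliable PM scheme is ergodic. Every ergodic ordered PM scheme is reliable.
\end{theorem}
\begin{pf}
If $W=g(Y_{1:\infty})$ a.s., then stationarity gives $\tW_n=g(Y_{n:\infty})$ a.s. A tail event of $(\tW_n)$ therefore agrees a.s.\ with some $E_n\in\sigma(Y_{n:\infty})$ for each $n$, and so with $\limsup E_n$. This is a tail event of an i.i.d.\ sequence, and has probability $0$ or $1$.

Now let the scheme be ordered and ergodic. Let $s(a,b)$ be $1$, $0$ or $-1$ according as $a\succ b$, $a=b$ or $a\prec b$. Define the centered posterior rank of the message,
\[
Q=\int s(W,w)\,\psi_\infty(dw).
\]
The measure $\psi_\infty\circ\theta$ is the law of $\tW_2$ given $Y_{2:\infty}$. By Lemma~\ref{lem:basic} it is also the law of $\tW_2$ given $Y_{1:\infty}$. As $W=T_{Y_1}(\tW_2)$, we get
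\[
Q=\int s\bigl(T_{Y_1}(\tW_2),T_{Y_1}(w)\bigr)\,(\psi_\infty\circ\theta)(dw)=Q\circ\theta\quad\text{a.s.},
\]
where the second equality holds because $T_{Y_1}$ is strictly increasing. So $Q$ is a.s.\ constant.

Let $W,W',W''$ be conditionally i.i.d.\ with law $\psi_\infty$ given $Y_{1:\infty}$. By antisymmetry $\E Q=\E s(W,W')=0$, so $Q=0$ a.s. For any $a,b,c$, the sum
\[
s(a,b)s(a,c)+s(b,a)s(b,c)+s(c,a)s(c,b)
\]
is $0$ if $a=b=c$ and is $1$ otherwise. At $(W,W',W'')$ each of its terms has mean $\E Q^2=0$. Hence $W=W'=W''$ a.s., and $\psi_\infty$ is a point mass.
\end{pf}

\section{Achieving Rates Below Capacity}\label{sec:rate}

\subsection{Open Decoded Sets}

\begin{theorem}\label{thm:open}
For any ergodic PM scheme and any $R<C$, there are open sets $A_n$ with $\bnu(A_n)\le2e^{-nR}$ and $\psi_n(A_n)\to1$ a.s.
\end{theorem}
\begin{pf}
The outputs are i.i.d., so by Bayes' rule $\psi_n$ has the $\bnu$-density
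\[
f_n(w)=\prod_{k=1}^n f(w_k,Y_k),\qquad\text{where } w_1=w,\quad w_{k+1}=S_{Y_k}(w_k).
\]
The set $B_n=\{f_n\ge e^{nR}\}$ has $\bnu(B_n)\le e^{-nR}$. By Lemma~\ref{lem:basic} and Birkhoff's theorem, $\frac1n\log f_n(W)\to C$ a.s. Thus the events $F_m=\{W\in B_k\text{ for all }k\ge m\}$ increase to an event of probability one. By L\'evy's theorem, a.s.
\[
\liminf_{n\to\infty}\psi_n(B_n)\ge\lim_{n\to\infty}\PP(F_m\,|\,Y_{1:n})=\PP(F_m\,|\,Y_{1:\infty}),
\]
and the right side increases to $1$ as $m\to\infty$.

Fix a list of all finite unions of open rational boxes in $\cW$. Let $A_n$ be the first one with $\bnu(A_n)\le2e^{-nR}$ and $\psi_n(A_n)\ge\psi_n(B_n)-1/n$. One exists by outer regularity of $\bnu$.
\end{pf}

\begin{remark}
Open sets suffice for coding in Shannon's sense. Draw $\lceil e^{nR'}\rceil$ independent uniform message points, with $0<R'<R$, and decode to the one that lies in $A_n$. The error probability is at most $\E[1-\psi_n(A_n)]+2e^{n(R'-R)}$, which tends to $0$.
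\end{remark}

\subsection{Pulled-Back Intervals}

\begin{theorem}\label{thm:convex}
For any reliable product scheme and any $\epsilon\in(0,1)$, there are open boxes $A_n$ that satisfy \eqref{eq:rate} with $R=C$.
\end{theorem}
\begin{pf}
The scheme is ergodic by Theorem~\ref{thm:rel}. First let $d=1$. Fix $u\in(0,1)$ and put
\[
q_n=T_{Y_{1:n}}(u),\qquad q_0=u,\qquad L_n=-\log|q_n-W|\ge0.
\]
Since $T_{Y_{1:n}}$ is strictly increasing, $\psi_n$ is atomless and $\psi_n((0,q_n))=u$. In particular $L_n<\infty$ a.s. We claim that
\begin{equation}\label{eq:claim}
\liminf_{n\to\infty}L_n/n\ge C\quad\text{a.s.}
\end{equation}

By reliability and L\'evy's theorem, $\psi_n((0,t))\to1_{\{W<t\}}$ a.s.\ for every rational $t$. Hence $q_n\to W$ a.s. Also $S_{Y_1}(q_n)=q_{n-1}\circ\theta$ and $S_{Y_1}(W)=W\circ\theta$. Therefore
\begin{equation}\label{eq:quot}
Z_n:=L_n-L_{n-1}\circ\theta=\log\frac{S_{Y_1}(q_n)-S_{Y_1}(W)}{q_n-W}\longrightarrow i\quad\text{a.s.},
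\end{equation}
where the limit is Lebesgue's theorem applied to $S_y(w)=\int_0^wf(v,y)\,dv$. So the variables $G_m=\inf_{n>m}Z_n$ increase to $i$.

They are integrable, because $G_0\le G_m\le i$ and
\begin{equation}\label{eq:max}
\PP(G_0<\log t)\le2t\qquad(t>0).
\end{equation}
To see \eqref{eq:max}, let $O_y$ be the union of the open intervals $J\subset(0,1)$ with rational endpoints and $P_{W|Y=y}(J)<t|J|$. If some $Z_n<\log t$, then slightly enlarging the interval between $W$ and $q_n$ shows that $W\in O_{Y_1}$. Any compact subset of $O_y$ is covered by finitely many such intervals. In a minimal such cover no point lies in three of them, so their total length is at most $2$. Hence $P_{W|Y=y}(O_y)\le2t$, which gives \eqref{eq:max}.

Now telescope \eqref{eq:quot} and use $L_m\ge0$. For $n>m$,
\[
L_n=\sum_{k=0}^{n-m-1}Z_{n-k}\circ\theta^k+L_m\circ\theta^{n-m}\ \ge\ \sum_{k=0}^{n-m-1}G_m\circ\theta^k.
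\]
Birkhoff's theorem gives $\liminf L_n/n\ge\E G_m$ a.s., and $\E G_m\uparrow\E i=C$ by monotone convergence. This proves \eqref{eq:claim}.

Let $A_n$ be the open interval with endpoints $T_{Y_{1:n}}(\epsilon/2)$ and $T_{Y_{1:n}}(1-\epsilon/2)$. Its posterior mass is $1-\epsilon$. Its length is at most the sum of the distances from its endpoints to $W$, so \eqref{eq:claim} yields \eqref{eq:rate}.

For $d>1$, the density $f(\cdot,y)$ is the product of its marginal densities, so $i=i_1+\dots+i_d$, where $i_j$ is the information density of $(W[j],Y_1)$. The same argument applies to coordinate $j$, with $i_j$ in place of $i$ and $\epsilon/d$ in place of $\epsilon$. The product of the resulting intervals has mass at least $1-\epsilon$ and exponent at least $\sum_j\E i_j=C$.
\end{pf}

We can now state the corrected theorem.

\begin{theorem}\label{thm:main}
Consider a PM scheme over a memoryless channel of finite capacity.
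\begin{itemize}
\item[(a)] In all cases, (A) $\Rightarrow$ \Ao{} $\Leftrightarrow$ (R) $\Rightarrow$ (E).
\item[(b)] If the scheme is ordered, then (R), (E) and \Ao{} are equivalent.
\item[(c)] If it is a product scheme, then (R), (E) and (A) are equivalent.
\end{itemize}
\end{theorem}
\begin{pf}
The implications (A)$\Rightarrow$\Ao$\Rightarrow$(R) hold by definition. Theorem~\ref{thm:rel} gives (R)$\Rightarrow$(E), and Theorem~\ref{thm:open} then gives (R)$\Rightarrow$\Ao. Part (b) adds the second half of Theorem~\ref{thm:rel}. Part (c) adds Theorem~\ref{thm:convex}, since product schemes are ordered.
\end{pf}

\section{Counterexamples}\label{sec:ex}

All three examples use Horstein's scheme for the binary symmetric channel (BSC) with crossover probability $p\in(0,\frac12)$. Its input map is $u\mapsto1_{\{u>1/2\}}$. Its update $H_y$ is the increasing homeomorphism of $(0,1)$ with slope $2-2p$ on the half that is sent to $y$, and slope $2p$ on the other half. Its posterior density after $n$ steps is at most $(2-2p)^n$.

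Horstein's scheme is reliable, and hence ergodic. Indeed, the bounded martingale $M_n=\psi_n((0,t))$ satisfies $M_n=H_{Y_n}(M_{n-1})$, and $|H_y(u)-u|=(1-2p)\min(u,1-u)$. Its limit must therefore be $0$ or $1$, for each rational $t$.

\subsection{An Ergodic Unreliable Scheme in One Dimension}

\begin{example}\label{ex:sign}
Take the BSC, $\cW=(-1,1)$, and
\[
\phi(w)=1_{\{|w|>1/2\}},\qquad S_y(w)=(-1)^y\sgn(w)\,H_y(|w|).
\]
This PM scheme satisfies (E) but not (R).
\end{example}
\begin{pf}
Each $S_y$ is a piecewise linear homeomorphism of $\cW$ with $|S_y'|=f(\cdot,y)$, so this is a PM scheme. The process $(|\tW_n|,Y_n)$ is Horstein's scheme with message $|W|$. It is independent of $\sgn W$, so (R) fails.

Let $\xi_n=\sgn\tW_n$, so that $\xi_{n+1}=(-1)^{Y_n}\xi_n$. The outputs are i.i.d.\ fair bits and $\xi_1$ is an independent fair sign. Hence the $\xi_n$ are i.i.d. The signs $\xi_{n:\infty}$ determine $Y_{n:\infty}$, which a.s.\ determines $|\tW_n|$. So $\tW_n$ is a.s.\ a function of $\xi_{n:\infty}$, and the zero--one law gives (E) as in Theorem~\ref{thm:rel}.
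\end{pf}

After rescaling $\cW$ to $(0,1)$, the map $S_0$ is the posterior distribution function and $S_1$ is one minus the posterior distribution function. Both choices are expressly allowed in \cite[Sec.~VII-A]{MMGC}.

\subsection{An Ergodic Unreliable Scheme of Brenier Maps}

Optimal transport does not remove the problem. We use Brenier's theorem \cite[Thm.~2.12]{Vil}: for absolutely continuous, compactly supported laws $P$ and $P'$, there is a $P$-almost everywhere unique gradient of a convex function that pushes $P$ to $P'$. It is optimal for the quadratic cost, and the corresponding map from $P'$ to $P$ inverts it almost everywhere.

\begin{example}\label{ex:brenier}
Let $\cW=(-1,1)^2$, and let $\phi$ round each coordinate to the nearest of $\pm\frac14,\pm\frac34$. On the resulting $16$ inputs define
\[
b_1(x)=1_{\{|x[1]|>1/2\}},\qquad b_2(x)=1_{\{|x[2]|>1/2\}},\qquad b_3(x)=1_{\{x[1]x[2]>0\}}.
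\]
The channel draws $j$ uniformly from $\{0,1,2,3\}$. If $j=0$, it outputs an erasure. Otherwise it outputs $(j,z)$, where $z$ is $b_j(x)$ passed through a BSC. Let $S_y$ be the Brenier map from $P_{W|Y=y}$ to $\bnu$. This PM scheme satisfies (E) but not (R).
\end{example}
\begin{pf}
The uniform input makes each $b_j$ fair, so it achieves capacity. Each $b_j$ is even, so by uniqueness each $S_y$ is odd. Hence $(-W,Y_{1:\infty})$ has the same law as $(W,Y_{1:\infty})$, and (R) fails.

Call $A\subset\cW$ \emph{invariant} if $1_A\circ S_y=1_A$ almost everywhere for every $y$. We show that such a set is null or conull. The map $w\mapsto(\sgn(w[1])H_z(|w[1]|),\,w[2])$ is the gradient of a convex function, so it is $S_{(1,z)}$. The map $S_{(2,z)}$ acts likewise on $w[2]$. By Fubini's theorem and ergodicity of Horstein's scheme, $A$ is a union of quadrants up to a null set.

Invariance also gives $P_{W|Y=(3,z)}(A)=\bnu(A)$. So $A$ contains equally many quadrants with $b_3=0$ and with $b_3=1$. A nontrivial $A$ would thus consist of two adjacent quadrants. Its reflection in the diagonal would be invariant too, by the symmetry of the scheme. Their intersection would be an invariant single quadrant, which we have just excluded.

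It remains to apply the standard argument for lazy chains. An erasure leaves the state fixed, so the kernel of $(\tW_n)$ is $K=\frac14I+\frac34K'$ for a Markov kernel $K'$. For a tail event $E$, write $\PP(E\,|\,\tW_{1:n})=h_n(\tW_n)$. Then $h_n=K^mh_{n+m}$ almost everywhere, so
\[
h_n-h_{n+1}=(K^{m+1}-K^m)h_{n+m+1}.
\]
Expanding in powers of $K'$ bounds the right side by the $\ell^1$ distance between the laws $\mathrm{Bin}(m+1,\frac34)$ and $\mathrm{Bin}(m,\frac34)$, which tends to $0$. Thus $h_n=h$ does not depend on $n$, and $h(\tW_n)\to1_E$ a.s. By stationarity, $h(\tW_1)=h(\tW_2)=\dots=1_E$ a.s. Every output has positive probability under every input, so $h$ is the indicator of an invariant set. Hence $\PP(E)\in\{0,1\}$.
\end{pf}

\subsection{A Knothe--Rosenblatt Scheme for Which Convex Sets Fail}

\begin{example}\label{ex:kr}
Let $\cW=\{(a,b):0<a<1,\ 0<b<\sqrt a\}$. The map $\Theta(u,v)=(u^{2/3},u^{1/3}v)$ is a diffeomorphism from $(0,1)^2$ onto $\cW$ with constant Jacobian. Write $W=\Theta(U,V)$. Send $U$ and $V$ by Horstein's scheme over two independent parallel BSCs, with crossover probabilities $0.49$ and $0.1$ respectively. This is a Knothe--Rosenblatt scheme that satisfies (R) but not (A).
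\end{example}
\begin{pf}
The update $S_y$ is the conjugate by $\Theta$ of the pair of Horstein maps. It is an increasing triangular homeomorphism that pushes $P_{W|Y=y}$ to $\bnu$, so it is the Knothe--Rosenblatt map. Both $U$ and $V$ are recovered, so (R) holds.

The posterior of $(U,V)$ is a product $\alpha_n\times\beta_n$. Here $\alpha_n$ has density at most $\lambda^n$, with $\lambda=1.02$, and $\beta_n((V/2,1))\to1$ a.s. Suppose that $A_n$ is convex and $\liminf\psi_n(A_n)\ge\frac34$ a.s. For all large $n$, Fubini's theorem gives some $v>V/2$ such that the slice $\{u:\Theta(u,v)\in A_n\}$ has $\alpha_n$-mass above $\frac12$. The slice then has Lebesgue measure above $\lambda^{-n}/2$. So it contains three points at mutual distance at least $\lambda^{-n}/8$, and their cube roots $t_1,t_2,t_3$ are at mutual distance at least $\lambda^{-n}/24$.

By convexity, $A_n$ contains the triangle with vertices $(t_j^2,vt_j)$, $j=1,2,3$. Its area is
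\[
\frac v2\,|t_1-t_2|\,|t_1-t_3|\,|t_2-t_3|\ \ge\ \frac V4\Bigl(\frac{\lambda^{-n}}{24}\Bigr)^3.
\]
No rate above $3\log\lambda<0.06$ is therefore achievable with convex sets, whereas $C>0.36$.
\end{pf}

\section{Discussion and Conclusion}\label{sec:disc}

The examples point to two gaps in \cite{MMGC}. The first is the last step in the proof of its Lemma~5.1. An identity that holds a.s.\ for each tail event is taken to hold a.s.\ for all tail events at once. Its Theorem~5.2 then applies the identity to an event chosen according to $Y_{1:\infty}$. This amounts to exchanging an intersection and a supremum of $\sigma$-algebras, which is invalid in general \cite{vH}. The second gap is that the pulled-back sets in its Theorem~6.8 are never shown to be convex. Example~\ref{ex:kr} shows that no other choice of sets can repair this.

Examples~\ref{ex:sign} and~\ref{ex:brenier} show that the order hypothesis cannot be deleted from Theorem~\ref{thm:main}(b). Example~\ref{ex:kr} shows that part (c) does not extend to all ordered schemes. We do not claim that either hypothesis is necessary for an individual scheme, and we have not determined whether every reliable Brenier scheme satisfies (A). The ``all or nothing'' conclusion of \cite{MMGC} does survive in every dimension in the following form: a PM scheme that recovers its message achieves every rate below capacity with open decoded sets.

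\end{document}
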